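# The Four-Thirds Gap between Distance and Kernel Methods in Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance correlation and the Hilbert-Schmidt independence criterion are often regarded as one method, and Shen and Vogelstein proposed a bijection between metrics and kernels that preserves every permutation p-value. The distance that their bijection assigns to a kernel need not satisfy the triangle inequality. In this paper, we show that no transformation can remove this defect without losing power, and we determine the loss. We construct two-sample problems that a Gaussian kernel test solves with $n$ observations, but on which distance covariance needs order $n^{4/3}$ observations for every metric, even one adapted to the marginal samples. The exponent is sharp: in any balanced two-sample problem, one metric has distance correlation at least of order $r^{4/3}$ at all alternatives with kernel correlation at least $r$. Up to a logarithmic factor, the same holds for independence testing with a bounded likelihood ratio.

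## 1 Introduction

Distance correlation [1] and the Hilbert-Schmidt independence criterion [2] are standard tools for detecting dependence. From independent draws $(x_i,y_i)$, $i=1,\ldots,n$, of a distribution $F_{XY}$, both test

$$H_0:F_{XY}=F_XF_Y,\qquad H_A:F_{XY}\neq F_XF_Y.$$

When $Y$ is a binary label, they become the energy and maximum mean discrepancy two-sample tests [3].

Lyons [4] extended distance correlation to metric spaces. Sejdinovic et al. [5] identified the kernel statistics with the distance statistics of *semimetrics* of negative type, for which the triangle inequality is not required. Shen and Vogelstein [6] then formulated an exact finite-sample equivalence between kernels and *metrics*, using the data-adaptive map $\hat d_k=\max(k)-k$. Their identity of p-values is correct, but $\hat d_k$ may fail to be a metric. For $k(x,x')=e^{-|x-x'|^2}$ and small $t>0$, one has $\hat d_k(0,2t)>\hat d_k(0,t)+\hat d_k(t,2t)$.

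This raises the question of whether a better transformation could return a true metric and keep the power of the kernel. Existing power comparisons, such as [7, 8], treat particular metrics and kernels. We know of no earlier lower bound that holds for all metrics at once.

In this paper, we answer the question. Without ties, the equivalence has an exact repair. If one marginal has a single atom, as with zero-inflated data, the best distance test can require $n^{4/3}$ observations where a kernel test requires $n$. We also prove a matching upper bound.

The construction uses generalized quadrangles. Goldberg and Shaked-Monderer [9] used these geometries to show that a positive semidefinite matrix and a nonnegative matrix can be almost opposite, which is the closest precedent for our example. They are also extremal for square energies of graphs [10, 11]. A worked example follows the main results, and the appendix contains the proofs.

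## 2 Background

### Metrics and Kernels

The variables $X$ and $Y$ take values in Euclidean spaces, and all functions are Borel. Kernels are bounded, symmetric and positive definite in the non-strict sense. A metric always satisfies the triangle inequality, and a pseudometric may also vanish at distinct points. Either is of *negative type* if $\sum a_ia_jd(x_i,x_j)\le0$ whenever $\sum a_i=0$. A bounded metric of negative type is of *strong negative type* if $\iint d\,\mathrm d(P-Q)\,\mathrm d(P-Q)=0$ only for equal distributions $P,Q$.

The transformations of [5] are

$$\tilde d_k(x,x')=\tfrac12k(x,x)+\tfrac12k(x',x')-k(x,x'),\qquad \tilde k_d(x,x')=d(x,z)+d(x',z)-d(x,x'),$$

where $z$ is a fixed point. The triangle inequality says exactly that $\tilde k_d\ge0$ for every $z$.

### Population and Sample Statistics

For a symmetric function $a$, its centered version is

$$\bar a(x,x')=a(x,x')-Ea(x,X')-Ea(X,x')+Ea(X,X'),$$

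where primes denote independent copies. We identify such functions with integral operators on $L^2(F_X)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, which for operators are the Hilbert-Schmidt ones. The same conventions apply to $Y$. For kernels $k,l$ with nonzero $K=\bar k$ and $L=\bar l$,

$$\mathrm{Hsic}(X,Y)=E[K(X,X')L(Y,Y')],\qquad \mathrm{HsiCor}(X,Y)=\frac{\mathrm{Hsic}(X,Y)}{\|K\|\,\|L\|}.$$

Taking $K=-\bar d$ and $L=-\bar d'$ for metrics $d,d'$ gives $\mathrm{Dcov}$ and $\mathrm{Dcor}$.

Let $\mathbf D^{\mathbf X},\mathbf D^{\mathbf Y}$ be the sample distance matrices, $\mathbf J$ the matrix of ones, and $\mathbf H=\mathbf I-\mathbf J/n$. For $n\ge4$, let $\mathbf C^{\mathbf X}$ have zero diagonal and off-diagonal entries

$$\mathbf C^{\mathbf X}_{ij}=\mathbf D^{\mathbf X}_{ij}-\frac{\sum_t\mathbf D^{\mathbf X}_{it}+\sum_t\mathbf D^{\mathbf X}_{tj}}{n-2}+\frac{\sum_{s,t}\mathbf D^{\mathbf X}_{st}}{(n-1)(n-2)}.$$

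This is the orthogonal projection of $\mathbf D^{\mathbf X}$ onto the space $\mathcal U$ of symmetric matrices with zero diagonal and zero row sums [12]. The biased and unbiased statistics are

$$\mathrm{Dcov}^b_n=\frac{\operatorname{tr}(\mathbf D^{\mathbf X}\mathbf H\mathbf D^{\mathbf Y}\mathbf H)}{n^2},\qquad \mathrm{Dcov}_n=\frac{\operatorname{tr}(\mathbf C^{\mathbf X}\mathbf C^{\mathbf Y})}{n(n-3)}.$$

The statistics $\mathrm{Hsic}^b_n$ and $\mathrm{Hsic}_n$ use kernel matrices instead, with the diagonal set to zero in the unbiased case [13]. The permutation p-value is the fraction of rearrangements of $\mathbf Y$ whose statistic is at least the observed one.

**Definition 1.** Fix marginals $F_X,F_Y$, kernels $k,l$ and a constant $B\ge2$. For $r\in(0,1]$, let $\mathcal F(r)$ be the set of distributions with these marginals, with density at most $B$ relative to $F_XF_Y$, and with $\mathrm{HsiCor}(X,Y)\ge r$. We speak of a *two-sample problem* when $F_Y$ is uniform on $\{-1,1\}$. The density bound is then automatic.

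**Definition 2.** A *distance test* chooses two metrics and a critical value, and rejects when $\mathrm{Dcov}^b_n$, or alternatively $\mathrm{Dcov}_n$, exceeds that value. The choices may depend on the class $\mathcal F(r)$, on the sample $\mathbf X$, on the unordered sample $\{y_i\}$, and on an independent random seed. The test has level $\alpha$ if it rejects with probability at most $\alpha$ under $F_XF_Y$.

This definition covers exact and Monte Carlo permutation tests based on either covariance or correlation. It allows far more adaptivity than the bijection of [6] uses, and it does not require negative type.

## 3 Main Results

We begin with two baseline results, then give the lower bound, and finally show that it is attained.

### 3.1 The Equivalence without Ties and the Kernel Rate

Adding a large constant turns a dissimilarity into a metric [14]. This classical device repairs the equivalence for continuous data.

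**Theorem 1.** *Given kernels $k,l$, let $b$ exceed $\sup\tilde d_k$ and $\sup\tilde d_l$. Then $d=\tilde d_k+b\,1_{x\ne x'}$ and $d'=\tilde d_l+b\,1_{y\ne y'}$ are metrics of negative type. If neither sample has ties, they give the same permutation p-value as $k,l$, for both the biased and the unbiased statistics.*

The next bound is a version of the two-moment analysis of permutation tests in [15].

**Theorem 2.** *Let $F_{XY}$ have density at most $B$ relative to $F_XF_Y$. Suppose its population correlation, for two kernels or for two bounded metrics of negative type, equals $r>0$. Then the level $\alpha$ permutation test with the unbiased statistic has type 2 error at most $CB^2/(\alpha nr)$, where $C$ is an absolute constant.*

Thus the kernel test detects every member of $\mathcal F(r)$ with $O(1/r)$ observations, with or without ties.

### 3.2 The Lower Bound for Every Metric

**Theorem 3.** *For all $\alpha,\eta\in(0,1)$ there are $c,r_0>0$ with the following property. For every $r\le r_0$ there is a two-sample problem with Gaussian kernels in which every level $\alpha$ distance test with*

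$$n\le c\,r^{-4/3}$$

*has power at most $\alpha+\eta$ against some member of $\mathcal F(r)$. The marginal $F_X$ can be taken to be finitely supported, or to be one atom plus a density.*

The construction is as follows. For a prime power $q$, put

$$N=(q+1)(q^3+1),\qquad p=q(q^2-q+1).$$

A generalized quadrangle gives a random unit vector $V\in\mathbb R^p$, uniform on $N$ points, with $EV=0$ and $EVV^\top=\mathbf I/p$. Given $V$, the inner product $\rho=V\cdot V'$ satisfies

$$P(\rho=1)=\frac1N,\qquad P\Big(\rho=-\frac1q\Big)=\frac{q(q^2+1)}N,\qquad P\Big(\rho=\frac1{q^2}\Big)=\frac{q^4}N.\tag{1}$$

For small constants $\gamma,\delta$, let $X=V$ with probability $\gamma$ and $X=0$ otherwise. Each $w\in\mathbb R^p$ defines an alternative by

$$E[Y\mid X=0]=0,\qquad E[Y\mid X=v]=\delta\{\sin(w\cdot v)-a_w\},\qquad a_w=E\sin(w\cdot V).\tag{2}$$

By (1), $E\rho^2$ is of order $q^{-3}$, while the positive part satisfies $E\rho_+^2=2/N$, which is of order $q^{-4}$. Nearly all of the signal therefore lies in pairs of nonzero observations whose labels tend to disagree. A kernel can give these pairs negative weight. The weights of a distance test are the values of $\tilde k_d$ at $z=0$, and the triangle inequality makes them nonnegative.

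A comparison of means and variances is not enough to prove this, since a metric can have many scales and the statistic can have atoms near the critical value. We analyze the rejection event itself, as a polynomial threshold function of the labels. Lower bounds against such functions are proved for other problems in [16].

Theorem 3 concerns metrics on the sample space. A procedure that discards tied observations, or separates them at random, is not a distance test in this sense.

### 3.3 The Matching Upper Bound

**Theorem 4.** *For any marginals, kernels and $r\in(0,1]$, there are bounded metrics of strong negative type such that every member of $\mathcal F(r)$ satisfies*

$$\mathrm{Dcor}(X,Y)\ge\begin{cases}c\,r^{4/3}&\text{in a two-sample problem},\\[2pt] c_B\,r^{4/3}/\log^{8/3}(e/r)&\text{in general}.\end{cases}$$

*Here $c>0$ is absolute and $c_B>0$ depends only on $B$.*

The proof applies the polynomial $(\theta+t)^2(1+t)$ to the values of a normalized kernel. Its coefficients are nonnegative, so it preserves positive definiteness. Its values on $[-1,1]$ are nonnegative, which is what the triangle inequality needs. The same cubic occurs in Levenshtein's bound for spherical codes [17]. A related inequality with exponent $4/3$, for adjacency spectra, is proved by counting triangles in [11], following Räty, Sudakov and Tomon.

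Together, these results determine the exponent.

**Theorem 5.** *Fix $B\ge2$ and $0<\alpha<\beta<1$. Consider the least $n$ at which some level $\alpha$ distance test has power at least $\beta$ throughout $\mathcal F(r)$. As $r\to0$, its supremum over two-sample problems is $\Theta(r^{-4/3})$. Its supremum over all marginals and kernels is $\Omega(r^{-4/3})$ and $O(r^{-4/3}\log^{8/3}(1/r))$.*

We do not know whether the logarithm is necessary, and we claim no upper bound for unbounded likelihood ratios.

## 4 A Worked Example

Three natural choices can be compared exactly in the model (2). Suppose that $\tilde k_d$ at $z=0$ equals $g(v\cdot v')$ on the nonzero points, and let $w$ be standard Gaussian. The identity $E_w[\sin(w\cdot v)\sin(w\cdot v')]=e^{-1}\sinh(v\cdot v')$ gives

$$E_w\,\mathrm{Dcor}(X,Y)=\frac{\gamma\delta^2}{e}\cdot\frac{\operatorname{Cov}(g(\rho),\sinh\rho)}{\sqrt{\operatorname{Var}g(\rho)+(1-\gamma)^2(Eg(\rho))^2}}.$$

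Evaluating this with (1) gives the following orders.

| Distance | Metric? | $g(\rho)$ | Mean correlation |
|---|---|---|---|
| $\frac12\lvert x-x'\rvert^2$, induced by the linear kernel | no | $\rho$ | $q^{-3/2}$ |
| The same, with distances to $0$ raised by $1/(2q)$ | yes | $\rho+1/q$ | $q^{-2}$ |
| Euclidean distance | yes | $2-\sqrt{2-2\rho}$ | $q^{-3}$ |

On the support of $X$, the first distance violates the triangle inequality by a factor of only $1+1/q$. Repairing this small violation loses a factor of order $\sqrt q$ in correlation. The proof of Theorem 3 shows that no other metric gives a test with sample size of smaller order than $q^2$.

## References

1. G. Székely, M. Rizzo, N. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2007.
2. A. Gretton, O. Bousquet, A. Smola, B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*, 2005.
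3. S. Panda et al. Universally consistent K-sample tests via dependence measures. arXiv:1910.08883.
4. R. Lyons. Distance covariance in metric spaces. *Ann. Probab.* 41, 2013.
5. D. Sejdinovic, B. Sriperumbudur, A. Gretton, K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* 41, 2013.
6. C. Shen, J. Vogelstein. The exact equivalence of distance and kernel methods in hypothesis testing. arXiv:1806.05514.
7. S. Reddi, A. Ramdas, B. Póczos, A. Singh, L. Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. arXiv:1406.2083.
8. C. Zhu, S. Yao, X. Zhang, X. Shao. Distance-based and RKHS-based dependence metrics in high dimension. arXiv:1902.03291.
9. F. Goldberg, N. Shaked-Monderer. On the maximal angle between copositive matrices. arXiv:1307.7519.
10. C. Elphick, W. Linz. Symmetry and asymmetry between positive and negative square energies of graphs. arXiv:2311.11530.
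11. S. Zhang. Extremal values for the square energies of graphs. arXiv:2409.15504.
12. G. Székely, M. Rizzo. Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42, 2014.
13. L. Song, A. Smola, A. Gretton, K. Borgwardt, J. Bedo. Supervised feature selection via dependence estimation. *ICML*, 2007.
14. J. Gower, P. Legendre. Metric and Euclidean properties of dissimilarity coefficients. *J. Classification* 3, 1986.
15. I. Kim, S. Balakrishnan, L. Wasserman. Minimax optimality of permutation tests. *Ann. Statist.* 50, 2022.
16. I. Diakonikolas, D. Kane, S. Liu, T. Pittas. PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.
17. V. Levenshtein. Designs as maximum codes in polynomial metric spaces. *Acta Appl. Math.* 29, 1992.
18. V. Kabanets, D. Kane, Z. Lu. A polynomial restriction lemma with applications. *STOC*, 2017.
19. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
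20. A. Brouwer, W. Haemers. *Spectra of Graphs*. Springer, 2012.

---

# APPENDIX

## A Proofs

Constants $c,C>0$ may change from line to line. The symbols $\|\cdot\|_F$ and $\|\cdot\|_{op}$ denote the Frobenius and operator norms. When $F_{XY}$ has density $1+h\le B$ relative to $F_XF_Y$, the function $h$ integrates to zero in each variable, and

$$\int h^2\,\mathrm dF_X\le B,\qquad\int h^2\,\mathrm dF_Y\le B,\qquad \mathrm{Hsic}(X,Y)=\langle h,(K\otimes L)h\rangle.\tag{3}$$

### Proof of Theorem 1

The nonzero values of $d$ lie in $[b,2b]$, so $d$ is a metric. Both of its summands are of negative type.

Let $\mathbf K,\mathbf L$ be the kernel matrices. Without ties,

$$-\mathbf H\mathbf D^{\mathbf X}\mathbf H=\mathbf H\mathbf K\mathbf H+b\mathbf H,\qquad -\mathbf H\mathbf D^{\mathbf Y}\mathbf H=\mathbf H\mathbf L\mathbf H+b\mathbf H.$$

The biased statistics therefore differ by $\{b\operatorname{tr}(\mathbf H\mathbf K)+b\operatorname{tr}(\mathbf H\mathbf L)+b^2(n-1)\}/n^2$, which is the same for every permutation.

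Off the diagonal, $\mathbf D^{\mathbf X}+\mathbf K$ has the form $f_i+f_j$, which is orthogonal to $\mathcal U$. The same holds for $\mathbf Y$, so the unbiased statistics are equal. ∎

### Proof of Theorem 2

In both cases $K$ and $L$ are positive operators, and the statistic $T$ can be computed from $K_{ij}=K(x_i,x_j)$ and $L_{ij}=L(y_i,y_j)$. Normalize $\|K\|=\|L\|=1$. By [13], $T$ is the average over ordered quadruples of distinct indices of

$$u=\tfrac14(K_{13}+K_{24}-K_{14}-K_{23})(L_{13}+L_{24}-L_{14}-L_{23}).$$

Two index pairs share at most two indices, so $E[K_{ij}^2L_{st}^2]\le B^2$ for $i\ne j$ and $s\ne t$. Hence $Eu^2\le CB^2$.

Condition on any one of the four observations, say $z$. Products with different index pairs have conditional mean zero, because $K$ and $L$ are centered. The conditional mean of $u$ is therefore $\frac12((K\otimes L)h)(z)+\frac r2$. By (3), its variance is at most $B\|(K\otimes L)h\|^2\le Br$. Hoeffding's variance formula gives

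$$ET=r,\qquad \operatorname{Var}T\le C(Br/n+B^2/n^2).$$

The symmetric group acts on $\mathcal U$ by the absolutely irreducible representation of shape $(n-2,2)$, whose dimension is $n(n-3)/2$. For a uniform permutation $\pi$, Schur orthogonality gives

$$E_\pi T_\pi^2=\frac{2\|\mathbf C^{\mathbf X}\|_F^2\|\mathbf C^{\mathbf Y}\|_F^2}{n^3(n-3)^3}\le\frac{C}{n^6}\sum_{i\ne j}K_{ij}^2\sum_{s\ne t}L_{st}^2.$$

Thus $ET_\pi^2\le CB^2/n^2$.

The test accepts only if $T<r/2$ or $P_\pi(T_\pi\ge r/2)>\alpha$. By the inequalities of Chebyshev and Markov, this has probability at most $CB/(nr)+CB^2/(\alpha n^2r^2)$. This proves the claim when $nr\ge1$, and otherwise the claim is trivial. ∎

### Proof of Theorem 3

By a *quadratic* we mean a multilinear polynomial of degree at most two,

$$f(u)=f_0+b\cdot u+u^\top a\,u,$$

where $a$ is symmetric with zero diagonal. Under independent uniform signs, it has mean $f_0$ and variance $\operatorname{var}(f)=|b|^2+2\|a\|_F^2$. Call $f$ *$\varepsilon$-concentrated* if $\operatorname{var}(f)\le\varepsilon f_0^2$.

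A *$\delta$-restriction* leaves each variable free independently with probability $\delta$, and fixes the others at independent uniform signs. The first lemma is a qualitative relative of the restriction lemma of [18].

**Lemma 1.** *For every $\varepsilon\in(0,\frac12)$ there is $\delta\in(0,\varepsilon]$ such that the $\delta$-restriction of any quadratic is $\varepsilon$-concentrated with probability at least $1-\varepsilon$.*

*Proof.* Put $\zeta=\varepsilon^2/16$ and $\theta=\zeta/20000$. We first show that a $\theta$-restriction $f'$ of $f$ is $\zeta$-concentrated with probability at least $1/288$. This is trivial for $f=0$, so let $Ef^2=1$.

Bonami's inequality $Ef^4\le81$ [19, Chapter 9] and the Paley-Zygmund inequality give $P(|f(u)|\ge\frac12)\ge1/144$. Generate $u$ by completing the restriction with uniform signs. Each monomial contains a free variable with probability at most $2\theta$, so

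$$E(f(u)-f'_0)^2=E\operatorname{var}(f')\le2\theta.$$

With probability at least $1/144-32\theta-32\theta/\zeta\ge1/288$, we therefore have both $|f'_0|\ge\frac14$ and $\operatorname{var}(f')\le\zeta/16$, as required.

Next, suppose that $f$ is already $\zeta$-concentrated. A restriction $f'$ with any parameter satisfies

$$E(f'_0-f_0)^2+E\operatorname{var}(f')=\operatorname{var}(f)\le\zeta f_0^2.$$

Outside an event of probability $4\zeta+4\zeta/\varepsilon\le\varepsilon/2$, we have $|f_0'|\ge|f_0|/2$ and $\operatorname{var}(f')\le\varepsilon f_0^2/4$. Then $f'$ is $\varepsilon$-concentrated.

Choose an integer $t$ with $(287/288)^t\le\varepsilon/2$, and put $\delta=\theta^t$. A $\delta$-restriction is a succession of $t$ independent $\theta$-restrictions. With probability at least $1-\varepsilon/2$, some stage is $\zeta$-concentrated. Apply the preceding paragraph at the first such stage. ∎

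**Lemma 2.** *Let $Z\sim N(0,\Sigma)$ have unit variances. Given $Z$, let $\xi_i$ be independent signs with means $\sin Z_i$. If a quadratic $f$ has all $a_{ij}\ge0$, then*

$$E(f(\xi)-f_0)_+^2\le\Gamma\operatorname{var}(f),\qquad \Gamma=\sum_{i\ne j}(\Sigma_{ij})_+^2+4(1+\|\Sigma\|_{op})^2.$$

*Proof.* For $i\ne j$ we have $E\xi_i\xi_j=e^{-1}\sinh\Sigma_{ij}\le(\Sigma_{ij})_+$, and $E\xi_i=0$. Since $a_{ij}\ge0$, the Cauchy-Schwarz inequality gives

$$2(Ef(\xi)-f_0)_+^2\le\operatorname{var}(f)\sum_{i\ne j}(\Sigma_{ij})_+^2.$$

Write $\psi=(\sin Z_i)_i$ and $\lambda=\|\Sigma\|_{op}$. We use the Gaussian Poincaré inequality $\operatorname{Var}G(Z)\le\lambda E|\nabla G(Z)|^2$. Applied to each coordinate of $a\psi$, which has mean zero, it gives

$$E|b+2a\psi|^2\le|b|^2+4\lambda\|a\|_F^2.$$

Given $Z$, the variable $f(\xi)$ has mean $f(\psi)$ and variance at most $|b+2a\psi|^2+2\|a\|_F^2$. The Poincaré inequality also gives $\operatorname{Var}f(\psi)\le\lambda E|b+2a\psi|^2$. Hence

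$$\operatorname{Var}f(\xi)\le(1+\lambda)(|b|^2+4\lambda\|a\|_F^2)+2\|a\|_F^2\le2(1+\lambda)^2\operatorname{var}(f).$$

Finally, $E(f(\xi)-f_0)_+^2\le2(Ef(\xi)-f_0)_+^2+2\operatorname{Var}f(\xi)$. ∎

We now prove the theorem. Put $\varepsilon=\eta/64$ and $\gamma=\varepsilon^2$, and take $\delta$ from Lemma 1. Throughout, $w\sim N(0,\mathbf I_p)$.

**Step 1: the vector $V$.** For every prime power $q$ there is a generalized quadrangle of order $(q,q^2)$. Its collinearity graph is strongly regular, with $N$ vertices and degree $q(q^2+1)$. Its least eigenvalue is $-(q^2+1)$, with multiplicity $p$ [20, Theorem 9.6.2].

Let $\Pi$ be the projection onto this eigenspace. By strong regularity, $\Pi$ is a linear combination of $\mathbf I$, $\mathbf J$ and the adjacency matrix. So $(N/p)\Pi$ is the Gram matrix of $N$ unit vectors in $\mathbb R^p$, with mean zero and second moment matrix $\mathbf I/p$. The eigenvalue equation forces inner product $-1/q$ for adjacent vertices. The zero row sums then force $1/q^2$ for the $q^4$ non-neighbours. This proves (1), and consequently

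$$E\rho_+^2=2/N,\qquad E\rho^4\le2/N,\qquad N\ge q^4,\qquad \tfrac34q^3\le p\le q^3.\tag{4}$$

**Step 2: the kernel correlation.** Since $2\delta\le1$, (2) defines a distribution, and its marginals do not depend on $w$. For the linear kernels, $\mathrm{Hsic}=|E[XY]|^2$, $\|K\|=\gamma/\sqrt p$ and $\|L\|=1$. Moreover,

$$w\cdot E[XY]=\gamma\delta\,b_w,\qquad b_w=E_V\phi(w\cdot V),\qquad \phi(z)=z\sin z.$$

We have $E_wb_w=e^{-1/2}>\frac12$. Since $|\nabla b_w|^2\le p^{-1}E_V\phi'(w\cdot V)^2$ and $|\phi'(z)|\le2|z|$, the Poincaré inequality gives $\operatorname{Var}b_w\le4/p$. For large $q$, the set

$$\mathcal W=\{w:b_w\ge\tfrac12,\ |w|^2\le2p\}$$

therefore has probability at least $1-\varepsilon$. On $\mathcal W$, the correlation is at least $\gamma\delta^2/(8\sqrt p)\ge2c_0q^{-3/2}$, where $c_0=\gamma\delta^2/16$.

For $k(x,x')=\exp(-|x-x'|^2/2\omega^2)$, the function $\omega^2\bar k$ tends to $x\cdot x'$ on the finite support as $\omega\to\infty$. On $\{-1,1\}$, every centered Gaussian kernel is a positive multiple of $yy'$. For a large enough bandwidth, the Gaussian correlation is thus at least $\frac32c_0q^{-3/2}$ throughout $\mathcal W$.

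Let $q$ be the largest power of two with $c_0q^{-3/2}\ge r$. Then every $w\in\mathcal W$ gives a member of $\mathcal F(r)$, and $q^2\ge\frac14(c_0/r)^{4/3}$. It remains to bound the power, averaged over $w$, when $n\le q^2$.

**Step 3: the form of the test.** Let $I=\{i:x_i\ne0\}$ and $s=\sum_{i=1}^ny_i$. The metrics and the critical value are functions of $\mathbf X$, $s$ and the seed. Rescale so that $d'(1,-1)=2$, which makes $\mathbf D^{\mathbf Y}_{ij}=1-y_iy_j$. Put

$$g_{ij}=d(x_i,0)+d(x_j,0)-d(x_i,x_j)\ge0.$$

This vanishes unless $i,j\in I$. Because $\mathbf H\mathbf D^{\mathbf Y}\mathbf H$ and $\mathbf C^{\mathbf Y}$ have zero row sums,

$$n^2\,\mathrm{Dcov}^b_n=\sum_{i,j\in I}g_{ij}\Big(y_i-\frac sn\Big)\Big(y_j-\frac sn\Big),$$

$$n(n-3)\,\mathrm{Dcov}_n=\sum_{i\ne j\in I}g_{ij}\Big(y_iy_j-\frac{s(y_i+y_j)}{n-2}+\kappa\Big),$$

where $\kappa$ depends only on $n$ and $s$. In either case, the test rejects when $f(y_I)>0$. Here $f$ is a quadratic with all $a_{ij}\ge0$, determined by $\mathbf X$, $s$ and the seed.

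**Step 4: two small changes to the model.** First, when choosing $f$, replace $s$ by a sum $s'$ of $n$ uniform signs independent of everything else.

To bound the effect, write $s=s_I+s_0$, where $s_0$ sums the labels outside $I$. These labels are independent uniform signs. Represent $s'$ as $s_I'+s_0$, with $|I|$ fresh signs in $s_I'$. Since $E[Y1_{X\ne0}]=0$ for every $w$, we have $E(s_I-s_I')^2=2\gamma n$.

Shifting a sum of $m$ uniform signs by two changes its law in total variation by its largest point mass, which is at most $m^{-1/2}$. The laws of $(w,\mathbf X,y_I,s)$ and $(w,\mathbf X,y_I,s')$ therefore differ by at most

$$P(|I|>n/2)+\frac{E|s_I-s'_I|}{2\sqrt{n/2}}\le2\gamma+\sqrt\gamma\le2\varepsilon.$$

The same estimate holds under the null hypothesis. For the new $f$ and independent uniform signs $u$, it follows that

$$P(f(u)>0)\le\alpha+2\varepsilon.\tag{5}$$

Second, delete $a_w$ from (2). Since $\sinh t\le t+t_+^2$ for $t\le1$, (4) gives $Ea_w^2=e^{-1}E\sinh\rho\le q^{-4}$. Coupling the labels one at a time costs at most $n\delta E|a_w|\le\varepsilon$.

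After both changes, $f$ is independent of $(w,y_I)$ given $\mathbf X$. The original average power is at most $P(f(y_I)>0)+3\varepsilon$.

**Step 5: the Gram matrix.** Let $\Sigma=(x_i\cdot x_j)_{i,j\in I}$. It is a principal submatrix of the Gram matrix $\mathbf I+\mathbf O$ of $n$ independent copies of $V$. Sort the closed walks of length four by whether they visit four, three or two distinct indices. With (4) and $n\le q^2$, this gives

$$E\operatorname{tr}\mathbf O^4\le\frac{n^4}{p^3}+\frac{2n^3}{p^2}+\frac{2n^2}{N}\le7.$$

The quantity in Lemma 2 therefore satisfies

$$E\Gamma\le2n^2/N+4(2+7^{1/4})^2\le55.$$

**Step 6: the power.** Condition on $\mathbf X$, $s'$ and the seed, and put $Z_i=w\cdot x_i$ for $i\in I$. Given $w$, the labels $y_I$ are independent with means $\delta\sin Z_i$. They can be generated by taking a $\delta$-restriction and filling the free positions with the signs $\xi_i$ of Lemma 2. The restricted quadratic $f'$ is independent of $\xi$, and its quadratic coefficients remain nonnegative. There are three cases.

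- The quadratic $f'$ is not $\varepsilon$-concentrated. By Lemma 1, this has probability at most $\varepsilon$.
- It is $\varepsilon$-concentrated and $f'_0\le0$. If $f'_0=0$, then $f'=0$ and the test accepts. Otherwise, Lemma 2 and Markov's inequality bound the conditional rejection probability by $\varepsilon\Gamma$. After averaging, this case contributes at most $55\varepsilon$.
- It is $\varepsilon$-concentrated and $f'_0>0$. Filling the free positions with uniform signs would then give a positive value with probability at least $1-\varepsilon$. By (5), this case has overall probability at most $\alpha+3\varepsilon$.

Including the error from Step 4, the average power is at most $\alpha+62\varepsilon$. Since $P(\mathcal W)\ge1-\varepsilon$, some $w\in\mathcal W$ has power at most $\alpha+64\varepsilon=\alpha+\eta$.

To obtain one atom plus a density, add to each nonzero $X$ an independent perturbation that is uniform on a small ball. The Gaussian kernel is uniformly continuous, so a small enough radius keeps the correlation above $c_0q^{-3/2}$ on $\mathcal W$. The weights $g_{ij}$ are still nonnegative and vanish outside $I\times I$. Steps 3 to 6 then apply with the perturbations included in the seed, and with $\Sigma$ and $Z$ computed from the unperturbed points. ∎

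### Proof of Theorem 4

We first take both marginals to be finitely supported, and work on their supports.

Let $\mathcal D$ be the set of operators $A=-\bar d$ with $\|A\|\le1$, where $d$ is a pseudometric of negative type. Let $\mathcal S$ be the set of kernels $S$ with $\bar S=S$ and $S(x,x)\le1$ for all $x$. Both are compact convex sets of positive operators. Define

$$\sigma(S)=\max_{A\in\mathcal D}\langle A,S\rangle.$$

**Lemma 3.** *Every nonzero $S\in\mathcal S$, with trace $\tau\le1$, satisfies*

$$\|S\|^4\le C\,\sigma(S)^3\,\tau\log^3(e/\tau).$$

*Proof.* For $i\ge0$, let $U_i=\{x:2^{-i-1}<S(x,x)\le2^{-i}\}$ and $\pi_i=P(X\in U_i)$. Let $S_i$ equal $S$ on $U_i\times U_i$ and zero elsewhere.

Fix $i$ with $\pi_i>0$. Put $R=2^iS_i$, so that $|R|\le1$, and put $m_j=E[R(X,X')^j]$. All $m_j$ are nonnegative by the Schur product theorem. Define

$$\theta=(m_2/\pi_i^2)^{1/3}\le1,\qquad \Lambda^2=\theta^4\pi_i^2+m_4=\theta m_2+m_4.$$

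Let $g=(\theta+R)^2(1+R)$ pointwise on $U_i\times U_i$, and let $g=0$ elsewhere. Then $g$ is a kernel with $0\le g\le8$, and

$$\langle g,R\rangle\ge2\theta m_2+m_4\ge\Lambda^2,\qquad \|g\|\le4(\theta^2\pi_i+\sqrt{m_4})\le6\Lambda.$$

Let $G=g+16\cdot1_{x=x'\in U_i}$ and $d=\tilde d_G$. For distinct $x,x',z$,

$$d(x,z)+d(x',z)-d(x,x')=G(z,z)+g(x,x')-g(x,z)-g(x',z).$$

If $z\in U_i$, this is nonnegative because $G(z,z)\ge16$. Otherwise it equals $g(x,x')\ge0$. So $d$ is a pseudometric of negative type, and $-\bar d=\bar G$.

Since $R(x,x)>\frac12$ on $U_i$, we have $P(X=X'\in U_i)\le16m_4$. Hence $\|\bar G\|\le\|G\|\le70\Lambda$. As $S$ is centered, $\langle\bar G,S\rangle=\langle G,S\rangle\ge2^{-i}\Lambda^2$. Therefore $70\sigma(S)\ge2^{-i}\Lambda\ge2^{-i}\theta^2\pi_i$, which rearranges to

$$\|S_i\|^4\le(70\sigma(S))^3\,\tau_i,\qquad \tau_i=2^{-i}\pi_i.$$

Let $\Pi_i$ be multiplication by the indicator of $U_i$. Rows of $S$ with zero diagonal entry vanish, so $S=\sum_iS^{1/2}\Pi_iS^{1/2}$. The $i$th term has the same nonzero eigenvalues as $S_i$, and thus $\|S\|\le\sum_i\|S_i\|$.

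Finally, $\sum_i\tau_i\le2\tau$ and $\tau_i\le2^{-i}$. Apply Hölder's inequality to the first $\lceil\log_2(2/\tau)\rceil$ terms and sum the others geometrically. This gives $\sum_i\tau_i^{1/4}\le C\tau^{1/4}\log^{3/4}(e/\tau)$, which completes the proof. ∎

**Lemma 4.** *Let $M$ be a positive operator, let $t\in(0,1]$, and let $\mathcal S_t=\{S\in\mathcal S:\langle M,S\rangle\ge t\}$.*

*(a) If $\operatorname{tr}M^2\le1$, some $A\in\mathcal D$ has $\langle A,S\rangle\ge ct^{4/3}$ for all $S\in\mathcal S_t$.*

*(b) If $\operatorname{tr}M^{3/2}\le1$, some $A\in\mathcal D$ has $\langle A,S\rangle\ge\varphi(t)$ for all $S\in\mathcal S_t$, where $\varphi(t)=ct/\log^{4/3}(e/t)$.*

*The constant $c\in(0,1]$ is absolute.*

*Proof.* We may assume that $\mathcal S_t$ is nonempty. By the minimax theorem, it suffices to prove the stated lower bounds for $\sigma(S)$ at each $S\in\mathcal S_t$.

In (a), $\|S\|\ge t$. The claim follows from Lemma 3, because $\tau\log^3(e/\tau)$ is bounded on $(0,1]$.

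In (b), let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $S$. Hölder's inequality for traces gives $\sum_j\lambda_j^3\ge t^3$.

Let $P_j$ project onto the first $j$ eigenvectors. Since $\lambda_jP_j\preceq S$, we have $\lambda_jP_j\in\mathcal S$ and $\sigma(\lambda_jP_j)\le\sigma(S)$. Lemma 3, applied to $\lambda_jP_j$, gives

$$\lambda_j^3\le C\sigma(S)^3\log^3(e/\lambda_j)/j.$$

As $\sum_j\lambda_j\le1$, the eigenvalues below $t^2/2$ contribute at most $t^3/2$ to $\sum_j\lambda_j^3$. There are at most $2/t^2$ others. Summing over them yields $t^3/2\le C\sigma(S)^3\log^4(e/t)$. ∎

**Finite supports.** Suppose that $\|K\|,\|L\|\le1$, and consider all distributions with density at most $B$ and $\mathrm{Hsic}\ge r$.

In a two-sample problem we may take $L(y,y')=yy'$, which is also $-\bar d'$ for $d'(y,y')=|y-y'|$. Put $m(x)=E[Y\mid X=x]$ and $S(x,x')=m(x)m(x')$. Then $S\in\mathcal S$ and $\mathrm{Hsic}=\langle K,S\rangle$. Lemma 4(a) with $M=K$ gives a single $A\in\mathcal D$ with $\mathrm{Dcov}\ge cr^{4/3}$ for all these distributions.

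In general, the spectral theorem, Hölder's inequality and (3) give

$$\langle h,(K^{4/3}\otimes L^{4/3})h\rangle\ge r^{4/3}B^{-1/3},$$

where the powers are operator powers. Let $\Phi:L^2(F_Y)\to L^2(F_X)$ be the operator with kernel $h$, and put $t=(r/B)^{4/3}$. The last inequality reads

$$\langle K^{4/3},\Phi L^{4/3}\Phi^*/B\rangle\ge t.$$

By (3), $\Phi Q\Phi^*/B\in\mathcal S$ for every positive $Q$ with $\|Q\|_{op}\le1$. The corresponding statement holds with $X$ and $Y$ exchanged. Lemma 4(b) with $M=K^{4/3}$ gives $A\in\mathcal D$, independent of $h$, such that

$$\varphi(t)\le\langle A,\Phi L^{4/3}\Phi^*/B\rangle=\langle L^{4/3},\Phi^*A\Phi/B\rangle.$$

Apply Lemma 4(b) again, now on the support of $Y$ with $M=L^{4/3}$. It gives $A'$, also independent of $h$, such that

$$\mathrm{Dcov}=\langle A',\Phi^*A\Phi\rangle\ge B\varphi(\varphi(t))\ge c_Br^{4/3}/\log^{8/3}(e/r).$$

**General marginals.** Normalize $\|K\|=\|L\|=1$. By martingale convergence, there are finite Borel partitions into cells of positive probability such that the cell averages $K',L'$ satisfy

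$$\|K-K'\|\le r/(4B),\qquad \|L-L'\|\le r/(4B).$$

In a two-sample problem, keep the two labels in separate cells. The averages are centered positive operators of norm at most one. By (3), they give covariance at least $r/2$ throughout $\mathcal F(r)$. The law of the pair of cells still has density at most $B$.

The finite case now gives pseudometrics of negative type that are constant on pairs of cells. Their centered norms are at most one, and their covariance satisfies the required lower bound.

To each pseudometric add $1-e^{-|x-x'|}$. This is a bounded metric of strong negative type, because the Laplace kernel is characteristic, and its centered norm is at most one. The sums are bounded metrics of strong negative type, with centered norms at most two. By (3) and positivity, the covariance does not decrease. Dividing by the two norms proves the theorem. ∎

### Proof of Theorem 5

Both lower bounds follow from Theorem 3 with $\eta=(\beta-\alpha)/2$. Both upper bounds follow by applying Theorem 2 to the metrics of Theorem 4. ∎
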